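# Distributional robustness without identification: log log d experiments are necessary and sufficient

Claude

*Autonomous unpublished manuscript*

## Abstract

Causality-oriented methods protect a predictor against shifts in the directions seen during training. With few environments the robust risk is only partially identified, and existing minimax results suggest that little can be gained in the remaining directions. We show that this changes when the learner selects the environments sequentially and at random. Consider an unknown linear structural causal model with $d$ covariates, possibly dense, cyclic and confounded, in which any one covariate may receive a bounded shift at test time. We prove that $\Theta(\log\log d)$ mean-shift experiments are necessary and sufficient to come within a factor $1+\varepsilon$ of the robust risk of an oracle who knows the model. For Gaussian noise, $O(d)$ samples per experiment suffice. If either adaptivity or randomization is removed, $o(d)$ experiments give the same minimax performance as least squares on observational data, including the constant. At the population level, the upper bound extends to arbitrary nonlinear systems with Gaussian private noise, arbitrary predictor classes and all bounded losses. For a general family of test shifts, it holds with the metric entropy of the family in place of $\log\log d$.

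## 1 Introduction

Interventions on a system change which variables are useful for prediction. A model fitted to unperturbed cells, for example, may later be applied to cells in which an unspecified gene has been knocked down. Given a family $\mathcal Z$ of anticipated interventions, one would like a predictor $\beta$ with small *robust risk*

$$
\mathcal R_{\rm rob}(\beta)=\sup_{z\in\mathcal Z}\mathcal R(\beta;z),\tag{1}
$$

where $\mathcal R(\beta;z)$ is the risk under intervention $z$. This objective depends on how interventions propagate through the system, which is unknown.

Invariance-based methods learn about the propagation from heterogeneous training data [2, 3, 4]. Their guarantees require enough heterogeneity to identify an invariant predictor, or cover only the span of the training shifts. Suppose that each environment contributes one mean shift and that any of $d$ variables may be hit at test time. Then $d$ environments are needed to span the test shifts.

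Kostin, Gnecco and Yang [1] studied what happens with fewer environments. They maximize the robust risk over all models that agree with the training distributions. The minimum of this *worst-case robust risk* grows linearly with the strength of unseen shifts, and anchor regression loses its advantage over ordinary least squares (OLS). They take the training environments as given and propose active intervention selection as a future direction. That proposal leads to the following question:

> *How many experiments does a learner need in order to be as robust as an oracle who knows the causal model, and how should they be chosen?*

The identification viewpoint suggests about $d$ experiments. We show that the answer is of order $\log\log d$ for bounded single-variable test shifts, with no assumption on the graph. Our procedure attains the oracle robust risk while almost all shift directions remain unseen. Its risk can be smaller than the minimax quantity of [1], computed from the same environments, by an arbitrarily large factor.

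The reason is that a shift enters a structural equation in the same place as the noise. If many different shifts changed the residual of a predictor, the corresponding noise terms would already inflate its observational risk. Every predictor is therefore vulnerable to only a few single-variable shifts, however dense the graph is. Random experiments can locate these shifts, and a number of repairs that does not depend on $d$ leads to a nearly optimal predictor.

Section 2 introduces the setting. In Section 3, we give matching bounds for linear models and show that passive and deterministic designs need $\Omega(d)$ experiments to improve on OLS in the minimax sense. Section 4 removes linearity and covers classification. The proofs build on adaptive sparse recovery [6, 7] and on core-sets [8]. Appendix A discusses these and other connections.

## 2 Setting

We write $\|\cdot\|$ for the Euclidean and operator norms, $e_j$ for the coordinate vectors, and $C,c>0$ for universal constants. Throughout, $d\ge16$.

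### 2.1 Data distribution and shift interventions

**Data generating process.** We use the structural causal model (SCM) that motivates [1]. In the environment with shift $z\in\mathbb R^d$, the covariates $X\in\mathbb R^d$, the response $Y\in\mathbb R$ and the hidden variables $H$ satisfy

$$
\begin{pmatrix}X\\Y\\H\end{pmatrix}
=\mathbf B\begin{pmatrix}X\\Y\\H\end{pmatrix}
+\begin{pmatrix}z+\xi_X\\ \xi_Y\\ \xi_H\end{pmatrix},\tag{2}
$$

where $\mathbf I-\mathbf B$ is invertible. The noise is centred, has finite second moments, and has the same law in all environments. A model $\theta$ consists of $\mathbf B$ and this law, both unknown. We call $z=0$ the reference environment.

**Assumption 2.1 (Private noise).** The vector $\xi_X$ is uncorrelated with $(\xi_Y,\xi_H)$ and satisfies $\operatorname{Cov}(\xi_X)\succeq I_d$. The covariance matrix $\Sigma$ of $(X,Y)$ is nonsingular.

The bound $I_d$ fixes the units: shifts are measured relative to the private noise of the covariates. This assumption replaces the norm bound on the causal parameter in [1].

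Solving (2) shows that $V=(X,Y)$ equals $W(z+\xi_X)+U$, where $W\in\mathbb R^{(d+1)\times d}$ is unknown and $U$ is uncorrelated with $\xi_X$. Hence

$$
WW^\top\preceq\Sigma.\tag{3}
$$

**Test shifts.** The learner knows a nonempty compact set $\mathcal Z\subset\{z:\|z\|^2\le\gamma\}$ of test shifts. Our main example is the single-variable family

$$
\mathcal Z_1=\{te_j:\ t^2\le\gamma,\ 1\le j\le d\},
$$

an additive model of the gene knockdowns in the experiments of [1]. Whereas [1] bounds the propagated shift of $X$, we specify the intervention $z$ itself. We write $\mathcal N(\mathcal Z,\eta)$ for the smallest size of an $\eta$-net contained in $\mathcal Z$.

### 2.2 The robust risk

For $\beta\in\mathbb R^d$, put $v=(-\beta,1)$. Under the square loss, (1) becomes

$$
\mathcal R_{\rm rob}(\beta;\theta)=v^\top\Sigma v+\max_{z\in\mathcal Z}(v^\top Wz)^2 .\tag{4}
$$

The *oracle robust risk* is $\mathcal R^\star(\theta)=\min_\beta\mathcal R_{\rm rob}(\beta;\theta)$. We omit $\theta$ when it is fixed. The predictor $\beta_{\rm OLS}$ minimizes the reference risk $v^\top\Sigma v$.

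### 2.3 Choosing the training environments

**Definition 1 (Procedures).** An *active procedure* with $k$ experiments receives the reference distribution and a random seed. It chooses shifts $z_1,\dots,z_k\in\mathbb R^d$ one at a time, observes the law of $V$ after each choice, and returns $\hat\beta$. It is *passive* if the shifts depend only on the seed and the reference distribution. It is *deterministic* if it does not use the seed.

As in [1], observing an environment means observing its distribution. We state explicitly when a result concerns finite samples.

**Definition 2 (Minimax robustness ratio).** Let

$$
\rho_{\rm act}(k,d)=\inf_{\text{active procedures}}\ \sup_\theta\ \frac{\mathbb E\,\mathcal R_{\rm rob}(\hat\beta;\theta)}{\mathcal R^\star(\theta)},
$$

where the supremum is over all models satisfying Assumption 2.1. Define $\rho_{\rm pass}$ and $\rho_{\rm det}$ by restricting the infimum to passive and deterministic procedures.

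## 3 Theoretical results for the linear setting

### 3.1 Minimax number of experiments

Our first result locates the transition from the performance of OLS to that of the oracle. Put

$$
\kappa(\gamma)=\frac{(2+\gamma)^2}{4(1+\gamma)},
$$

which exceeds $1$ for $\gamma>0$ and grows like $\gamma/4$.

**Theorem 3.1 (Achievable robustness with $k$ experiments).** *Fix $\gamma>0$ and let $\mathcal Z=\mathcal Z_1$. In every model, $\mathcal R_{\rm rob}(\beta_{\rm OLS})\le\kappa(\gamma)\mathcal R^\star$. As $d\to\infty$ with $k=k(d)$:*

*(a) if $k=o(d)$, then $\rho_{\rm pass}(k,d)\to\kappa(\gamma)$ and $\rho_{\rm det}(k,d)\to\kappa(\gamma)$;*

*(b) if $2^k=o(\log d)$, then $\rho_{\rm act}(k,d)\to\kappa(\gamma)$;*

*(c) if $k/\log\log d\to\infty$, then $\rho_{\rm act}(k,d)\to1$.*

*The lower bounds in (a) and (b) already hold for Gaussian models compatible with one known acyclic graph.*

The proof is in Appendix B.4. Part (c) is attained by the following procedure, in which $\hat\Sigma$ is the exact or empirical second moment of the reference environment.

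**Algorithm 1.** Set $m_0=0$. For $t=0,\dots,T-1$:

1. **Fit.** Let $v_t=(-\beta_t,1)$ minimize $v^\top\hat\Sigma v+\max_{s\le t}(v^\top m_s)^2$.
2. **Probe.** Use random experiments to find $z_{t+1}\in\mathcal Z$ that nearly maximizes $|v_t^\top Wz|$.
3. **Measure.** Run the experiment $z_{t+1}$ and record the mean $m_{t+1}$ of $V$.

Return the $\beta_t$ with the smallest value of $v_t^\top\hat\Sigma v_t+(v_t^\top m_{t+1})^2$.

Step 2 is cheap because the mean residual in an experiment is a linear measurement of $W^\top v_t$, and (3) bounds the norm of this vector. Step 3 reveals the full response to one harmful shift, which is what the next fit needs. The guarantee holds for every test family.

**Theorem 3.2 (Oracle robustness from few experiments).** *Let $\varepsilon,\delta\in(0,1/2)$ and $\Lambda=\log\frac{1+\gamma}{\varepsilon\delta}$. Algorithm 1 can be implemented so that it returns a predictor $\hat\beta$ and a number $\hat{\mathcal R}$ with*

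$$
\mathcal R_{\rm rob}(\hat\beta)\le\hat{\mathcal R}\le(1+\varepsilon)\mathcal R^\star
$$

*with probability at least $1-\delta$ in every model. The number of experiments is at most*

$$
\frac{C(1+\gamma)^2}{\varepsilon^3}\times
\begin{cases}
\log\mathcal N(\mathcal Z,c\varepsilon)+\Lambda&\text{for any }\mathcal Z,\\
\Lambda\log\log d&\text{if }\|z\|_1^2\le\gamma\text{ on }\mathcal Z .
\end{cases}
$$

*Each experiment lies in $\mathcal Z$ or has norm at most one. For Gaussian noise, the same holds with $n\ge C(1+\gamma)\varepsilon^{-2}(d+\Lambda)$ samples per environment.*

We prove this in Appendix B.2. The first bound gives $O(\log N)$ experiments for any list of $N$ bounded test shifts. The second covers shifts of at most $s$ variables, after replacing $\gamma$ by $s\gamma$. The sample size per environment has the order in $d$ that OLS itself requires.

### 3.2 Comparison with partial identification and existing methods

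For $k$ experiments in a model $\theta$, let $\Theta_{\rm eq}$ be the set of models that produce the same reference and experimental distributions. In our setting, the minimax quantity of [1] is

$$
\mathfrak M=\inf_\beta\sup_{\theta'\in\Theta_{\rm eq}}\mathcal R_{\rm rob}(\beta;\theta').
$$

One might expect Algorithm 1 to succeed by making $\mathfrak M$ small. In general, no choice of $o(d)$ experiments can do so.

**Proposition 3.3 (The robust risk remains unidentified).** *Let $\mathcal Z=\mathcal Z_1$ and $\gamma,\eta>0$. There is a model with $\mathcal R^\star\le2$ such that, for every choice of $k$ experiments,*

$$
\mathfrak M\ge1+\frac\gamma2\Big(1-\frac{k+1}{\lfloor d/2\rfloor}\Big)-\eta .
$$

In this model $\mathfrak M$ grows linearly in $\gamma$, as in [1], while Algorithm 1 attains and certifies a robust risk of at most $2(1+\varepsilon)$. The two statements differ in the order of quantifiers. The supremum in $\mathfrak M$ selects a model after seeing the experiments. The true model is fixed before the seed is drawn, so its vulnerable directions are unlikely to be missed by the probes.

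Theorem 3.1(a) also applies to any rule that computes the next intervention deterministically from $\Theta_{\rm eq}$. This includes deterministic implementations of the rule suggested in [1].

Methods such as DRIG [4] and the causal Dantzig [13] use shifts that vary within an environment. Counting distributions is then uninformative, because one environment can contain every shift direction. The separation persists when we count samples.

**Proposition 3.4 (Passive designs need quadratically many samples).** *Fix $\gamma>0$ and let $\mathcal Z=\mathcal Z_1$. Suppose a learner knows the reference distribution and receives one sample under each of the shifts $z_1,\dots,z_N$. The shifts may be random and are revealed, but they are chosen before any of these samples is seen. If $\mathbb E\sum_i\|z_i\|^2=o(d^2)$, then*

$$
\sup_\theta\ \mathbb E\,\mathcal R_{\rm rob}(\hat\beta;\theta)/\mathcal R^\star(\theta)\ge\kappa(\gamma)-o(1).
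$$

With bounded shifts, every passive method thus needs $\Omega(d^2)$ samples to improve on the worst-case ratio of OLS. For Gaussian models, Algorithm 1 is nearly optimal with $O(d\log\log d)$ samples in total. Both propositions are proved in Appendix B.5.

## 4 Theoretical results for nonlinear systems

We now keep only one feature of (2), namely that shifts are added to private noise. Let

$$
V_z=\Phi(z+\xi,U),\qquad \xi\sim N(0,I_d)\ \text{independent of }U,\tag{5}
$$

where the measurable map $\Phi$ and the law of $U$ are unknown and unrestricted. This includes uniquely solvable nonlinear SCMs with hidden confounding, provided each shifted equation has an independent Gaussian component in its additive noise. It also includes shifts of latent variables that are observed through an unknown, possibly noninjective map.

Let $\mathcal H$ be any class of predictors and $\ell\ge0$ a known loss, and put $\mathcal R(h;z)=\mathbb E\,\ell(h,V_z)$.

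**Assumption 4.1 (Bounded loss variance).** For every $h\in\mathcal H$, the variable $\ell(h,V_0)$ has finite mean and variance at most one.

Every loss with values in $[0,1]$ qualifies, including the classification error. For a finitely supported distribution $\mu$ on $\mathcal H$, define $\mathcal R_{\rm rob}(\mu)=\sup_{z\in\mathcal Z}\mathbb E_{h\sim\mu}\mathcal R(h;z)$, and let $\mathcal R^\star=\inf_\mu\mathcal R_{\rm rob}(\mu)$. If the class and the loss are convex, $\mu$ can be replaced by its mean.

**Theorem 4.2 (Oracle robustness in arbitrary systems).** *For all $\gamma,\varepsilon,\delta>0$ there are $K,\eta_0>0$, depending only on these three numbers, with the following property. For every $\mathcal H$, $\ell$ and $\mathcal Z$, an active procedure returns $\hat\mu$ such that*

$$
\mathcal R_{\rm rob}(\hat\mu)\le\mathcal R^\star+\varepsilon
$$

*with probability at least $1-\delta$ in every model (5) satisfying Assumption 4.1. The number of experiments is at most*

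$$
K\times\begin{cases}
1+\log\mathcal N(\mathcal Z,\eta_0)&\text{for any }\mathcal Z,\\
\log\log d&\text{if }\|z\|_1^2\le\gamma\text{ on }\mathcal Z.
\end{cases}
$$

*Conversely, let $\mathcal Z=\mathcal Z_1$ and let $\varepsilon,\delta$ be sufficiently small in terms of $\gamma$. For some class and loss, this guarantee requires $\Omega(\log\log d)$ experiments, and $\Omega(d)$ experiments if the procedure is passive or deterministic.*

The number of experiments does not depend on the complexity of $\Phi$ or $\mathcal H$, or on the dimension of the observations.

The new difficulty is that the risk is no longer determined by a linear function of the shift. The effect of one variable can be hidden by interactions among many others. However, the Gaussian noise makes $z\mapsto\mathcal R(h;z)$ an entire function. Experiments placed on a small real circle evaluate its homogeneous parts at a *complex* shift, and at random complex shifts distinct interactions are orthogonal. The proof is in Appendix B.6.

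## 5 Conclusion and future directions

Oracle robustness can require far fewer environments than identification of the robust risk. For bounded single-variable shifts the required number is of order $\log\log d$, in linear and nonlinear systems alike. Without adaptivity or without randomization, $\Omega(d)$ environments are needed.

Our probes shift many variables at once, which is not possible in every application. Theorem 4.2 is a population result: its proof uses very small shifts, and its constant is at least exponential in $\gamma$. We have not optimized the dependence on $\gamma$ and $\varepsilon$ in Theorem 3.2, or evaluated the procedures on data. Sample-efficient nonlinear probes and matching lower bounds for general test families remain open.

# Appendix

## A Extended related work

**Robustness from given environments.** Finite robustness methods [3, 4, 9] protect against shifts determined by the training heterogeneity. Partial identification [1, 10] quantifies what a fixed collection of environments leaves undetermined. Recent work studies the value of causal knowledge when target samples are available [11] and the optimality of invariant predictors against strategic interventions [12]. None of these works selects the environments.

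**Number of environments.** Invariant risk minimization can require a number of environments linear in the spurious dimension [5]. Logarithmic or constant numbers suffice when environments differ through suitably rich covariance changes [13, 14, 15]. These results identify a causal parameter or an invariant subspace. Each of our environments carries a single mean shift, and such identification is in general impossible.

**Choosing experiments.** Experimental design for causal models has targeted the graph [16], the parents of the response [17], or the causal effect [18]. Ailer et al. [18] are closest to our linear setting. They select instruments sequentially and recover the effect on the instrumented subspace. On-demand multi-distribution learning [19] has the objective (1), but its cost is at least linear in the number of test distributions. Thams et al. [20] evaluate a predictor under parametric shifts of observed mechanisms without new experiments. In our models the shifted noise is unobserved, so the likelihood ratios needed for this are unavailable.

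**Techniques.** The advantage of random over deterministic linear measurements is classical [21]. Lemma B.1(b) adapts the search of Indyk, Price and Woodruff [6] to noisy queries, and the bound on the number of rounds follows the core-set argument of [8]. The spiked prior and the information-growth argument in Appendix B.4 are due to Price and Woodruff [7]. Our experiments return whole vectors, as in the matrix-vector query model [22]. We therefore also have to show that the extra coordinates carry no information about the spike, and that improving on OLS requires locating it. The nonlinear proof uses Bargmann's reproducing formula [25], Maurey's sampling argument, and the reduction of robust optimization to online learning [23, 24].

## B Proofs

### B.1 Probing an unknown vector

We use the median-of-means bound [27]: from $C(1+\sigma^2/\eta^2)\log(2/\delta)$ independent copies of a variable with variance at most $\sigma^2$, its mean can be estimated within $\eta$ with probability $1-\delta$.

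**Lemma B.1.** *Let $x\in\mathbb C^d$ with $\|x\|\le1$, and let $\eta,\varphi,\delta\in(0,1)$. Suppose a query $a\in\mathbb C^d$ returns $a^\top x$ plus an error whose second moment, given the query and everything before it, is at most $\|a\|^2/(10d)$.*

*(a) Suppose that $x$ is real and that the errors are independent and centred given the queries. Then $C(1+\gamma)\eta^{-2}\log(2\mathcal N(\mathcal Z,\eta/2)/\delta)$ queries estimate $z^\top x$ within $\eta$ for all $z\in\mathcal Z$, with probability at least $1-\delta$.*

*(b) Put $L=C\varphi^{-2}\log(2/(\varphi\delta))$. With $L\log\log d$ queries one can produce a list of at most $L$ indices that, with probability at least $1-\delta$, contains every $j$ with $|x_j|\ge\varphi$.*

*Proof.* (a) Query a uniformly random sign vector $a$, and multiply the real part of the answer by $z^\top a$. The product has mean $z^\top x$ and second moment at most $3\|z\|^2\|x\|^2+\|z\|^2/10\le4\gamma$. Apply median-of-means with accuracy $\eta/2$ at every point of an $\eta/2$-net, using the same queries, and take a union bound. Extend the estimate to $\mathcal Z$ through the nearest net point.

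(b) Set $D_0=\lceil1000/\varphi^2\rceil$ and $Q_0=1$. For $r\ge1$, set

$$
D_r=\lceil2Q_{r-1}^{1/4}\rceil,\qquad Q_r=Q_{r-1}D_r .
$$

Let $R$ be the first index with $D_0Q_R\ge10d$. Since $Q_r\ge2Q_{r-1}^{5/4}$, we have $R\le C\log\log d$. For $0\le r\le R$, give the coordinates independent uniform colours $\chi_r(i)\in\{0,\dots,D_r-1\}$.

Start one search from each colour class $S$ of $\chi_0$. In step $r=1,\dots,R$, draw independent uniform phases $\omega_i$ on the unit circle and make the two queries

$$
a_i=\omega_i\mathbf 1\{i\in S\},\qquad a_i'=a_i\,e^{2\pi\mathrm i\chi_r(i)/D_r}.
$$

Round the argument of the second answer divided by the first to the nearest angle $2\pi u/D_r$. Keep those $i\in S$ with $\chi_r(i)=u$. If the final set is a singleton, add it to the list.

Fix $j$ with $|x_j|\ge\varphi$, and let $S_r=\{i:\chi_s(i)=\chi_s(j)\text{ for all }s\le r\}$. If the current set is $S_{r-1}$, the two answers are

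$$
\omega_jx_j+\zeta\qquad\text{and}\qquad\omega_jx_je^{2\pi\mathrm i\chi_r(j)/D_r}+\zeta'.
$$

Given the earlier steps, each of $\zeta,\zeta'$ has second moment at most

$$
2\sum_{i\in S_{r-1}\setminus\{j\}}|x_i|^2+\frac{2|S_{r-1}|}{10d}.
$$

The expectation of this bound is at most $5/(D_0Q_{r-1})$, because $D_0Q_{r-1}<10d$.

If $|\zeta|,|\zeta'|\le\varphi/D_r$, each argument is perturbed by at most $\arcsin(1/D_r)<\pi/(2D_r)$, so the rounding is correct. By Markov's inequality, the probability that the first mistake occurs in step $r$ is at most

$$
\frac{10D_r^2}{\varphi^2D_0Q_{r-1}}\le\frac{0.09}{\sqrt{Q_{r-1}}}\le0.09\cdot2^{-(r-1)/2}.
$$

These bounds sum to less than $0.4$. Moreover, $\mathbb P(S_R\ne\{j\})\le d/(D_0Q_R)\le0.1$. Thus $j$ is listed with probability at least $1/2$, at a cost of $2D_0R$ queries. There are at most $\varphi^{-2}$ such indices, so $\lceil\log_2(1/(\varphi^2\delta))\rceil$ independent repetitions suffice. ∎

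### B.2 Proof of Theorem 3.2

Set $\eta=\varepsilon/20$ and $T=\lceil2(9+8\gamma)/\eta\rceil$. Write $\|v\|_\Sigma^2=v^\top\Sigma v$, and define the norms

$$
\nu_z(v)=\big(\|v\|_\Sigma^2+(v^\top Wz)^2\big)^{1/2},\qquad
\hat\nu_s(v)=\big(\|v\|_{\hat\Sigma}^2+(v^\top m_s)^2\big)^{1/2}.
$$

Let $\nu=\max_{z\in\mathcal Z}\nu_z$, so that $\nu(v)^2=\mathcal R_{\rm rob}(\beta)$, and put $z_0=0$. We treat the Gaussian finite-sample case. The population case is the same argument with all sampling errors equal to zero.

**Sampling errors.** Standard bounds for Gaussian sample means and covariances [28, Theorems 3.1.1 and 4.6.1] show that $n\ge C\eta^{-2}(d+\log(T/\delta))$ implies

$$
\big|\|v\|_{\hat\Sigma}-\|v\|_\Sigma\big|\le\tfrac\eta2\|v\|_\Sigma,\qquad
|v^\top(m_s-Wz_s)|\le\tfrac\eta2\|v\|_\Sigma
$$

for all $v$ and all $s\le T$, with probability at least $1-\delta/2$. Each experiment uses fresh samples, so the adaptive choice of $z_s$ does not affect this bound. On this event, the triangle inequality and (3) give

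$$
(1-\eta)\nu_{z_s}\le\hat\nu_s\le(1+\eta)\nu_{z_s},\qquad
\hat\nu_s\le2\sqrt{1+\gamma}\,\|\cdot\|_{\hat\Sigma}.\tag{6}
$$

**The probing step.** Let $x=W^\top v_t/(2\|v_t\|_{\hat\Sigma})$. By (3), $\|x\|\le1$. For a real query $a\neq0$, run the experiment $a/\|a\|$ and rescale the sample mean of $v_t^\top V$. This gives an unbiased estimate of $a^\top x$ with variance at most $\|a\|^2/n$. A complex query costs two experiments. Since $n\ge10d$, Lemma B.1 applies.

We estimate $z^\top x$ within $\eta/8$ uniformly over $\mathcal Z$, with failure probability $\delta/(2T)$. For general $\mathcal Z$, we use part (a) of the lemma.

If $\|z\|_1^2\le\gamma$ on $\mathcal Z$, we use part (b) with $\varphi=\eta/(8\sqrt{1+\gamma})$. We then measure each listed $x_j$ by the experiment $e_j$ and estimate all other coordinates by zero. For the stated $n$, a Gaussian tail bound shows that all these measurements are accurate within $\varphi$ with the required probability. The estimate $\hat x$ then satisfies $\|\hat x-x\|_\infty\le\varphi$, and so $|z^\top(\hat x-x)|\le\eta/8$ on $\mathcal Z$.

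In both cases, let $z_{t+1}$ maximize the absolute value of the estimate. Then $|v_t^\top Wz_{t+1}|$ is within $\eta\|v_t\|_\Sigma$ of its maximum over $\mathcal Z$. With (6), this yields

$$
\hat\nu_{t+1}(v_t)\ge(1-\eta)^2\nu(v_t).\tag{7}
$$

Multiplying the cost of one round by $T$ gives the stated numbers of experiments.

**The number of rounds.** Let $a_t=\max_{s\le t}\hat\nu_s(v_t)$ and $\bar a=(1+2\eta)\sqrt{\mathcal R^\star}$. By (6) and the definition of $v_t$, we have $a_t\le(1+\eta)\sqrt{\mathcal R^\star}$. Hence $g_t:=1-a_t/\bar a$ lies in $[\eta/2,1]$. Here $v_T$ is defined by one more fitting step.

The objective in the fitting step is $\|v\|_{\hat\Sigma}^2$ plus a convex function, and it increases with $t$. Strong convexity therefore gives

$$
a_{t+1}^2\ge a_t^2+\|v_{t+1}-v_t\|_{\hat\Sigma}^2 .
$$

Suppose that $\hat\nu_{t+1}(v_t)\ge\bar a$ for every $t<T$. Since $\hat\nu_{t+1}(v_{t+1})\le a_{t+1}$, the last inequality in (6) implies

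$$
(\bar a-a_{t+1})^2\le4(1+\gamma)(a_{t+1}^2-a_t^2)\le8(1+\gamma)\,\bar a\,(a_{t+1}-a_t).
$$

Equivalently, $g_t\ge g_{t+1}+g_{t+1}^2/(8(1+\gamma))$, and thus

$$
\frac1{g_{t+1}}\ge\frac1{g_t}+\frac1{8(1+\gamma)+g_{t+1}}\ge\frac1{g_t}+\frac1{9+8\gamma}.
$$

This gives $1/g_T>2/\eta$, a contradiction.

The returned iterate therefore satisfies $\hat\nu_{t+1}(v_t)<\bar a$. Put $\hat{\mathcal R}=(1-\eta)^{-4}\hat\nu_{t+1}(v_t)^2$. By (7),

$$
\mathcal R_{\rm rob}(\hat\beta)\le\hat{\mathcal R}\le(1+2\eta)^2(1-\eta)^{-4}\mathcal R^\star\le(1+\varepsilon)\mathcal R^\star.\qquad∎
$$

### B.3 Reduction of the lower bounds to a matrix problem

Let $\mathcal Z=\mathcal Z_1$ and $p=\lfloor d/2\rfloor$. In the *matrix problem*, the unknown is a matrix $M\in\mathbb R^{(p+1)\times p}$ with $\|M\|\le1$, upper block $M_X$ and last row $b^\top$. A query $q\in\mathbb R^p$ returns $Mq$. The output $w\in\mathbb R^p$ has cost

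$$
G_M(w)=1+\|w\|^2+\gamma\|b+M_X^\top w\|_\infty^2 .
$$

**Lemma B.2.** *For each $\lambda\in(0,1/2)$ there are Gaussian models $\theta_M$, all compatible with one acyclic graph, with the following properties.*

*(i) The reference distribution does not depend on $M$. Running the experiment $z$ is equivalent to querying the vector of its first $p$ coordinates.*

*(ii) If $-\beta/\lambda=(w',w)\in\mathbb R^{d-p}\times\mathbb R^p$, then*

$$
\left|\left(\frac{\mathcal R_{\rm rob}(\beta;\theta_M)}{\|w'\|^2+G_M(w)}\right)^{1/2}-1\right|\le3\lambda\sqrt\gamma .
$$

*Proof.* Split $X$ into blocks of sizes $d-p$ and $p$. If $d$ is odd, append a zero column to $M$. With $\xi_X\sim N(0,I_d)$, define

$$
\begin{aligned}
X^{(1)}&=z^{(1)}+\xi_X^{(1)}+H^{(1)},\\
X^{(2)}&=\lambda^{-1}(1-2\lambda)M_XX^{(1)}+z^{(2)}+\xi_X^{(2)}+H^{(2)},\\
Y&=(1-2\lambda)b^\top X^{(1)}+H^{(3)}.
\end{aligned}
$$

For $\Sigma=\operatorname{diag}(\lambda^{-2}I_d,1)$, we have

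$$
\Sigma^{-1/2}W=(1-2\lambda)\bar M+\lambda\begin{pmatrix}I_d\\0\end{pmatrix},
\qquad \bar M=\begin{pmatrix}0&0\\M&0\end{pmatrix}.\tag{8}
$$

This matrix has norm less than one, so $\Sigma-WW^\top\succ0$. The vector $H$ enters $V$ through an invertible linear map. We can therefore choose a centred Gaussian $H$, independent of $\xi_X$, such that $V\sim N(Wz,\Sigma)$. This proves (i).

For (ii), put $\tilde v=\Sigma^{1/2}v=(w',w,1)$. The matrix (8) is within $3\lambda$ of $\bar M$. Replacing it by $\bar M$ changes the square root of (4) by at most $3\lambda\sqrt\gamma\|\tilde v\|$. After the replacement, (4) equals $\|w'\|^2+G_M(w)$, which is at least $\|\tilde v\|^2$. ∎

Since $\lambda$ is arbitrary, it suffices to prove the lower bounds for the matrix problem. We will use the identity

$$
\min_w\big\{1+\|w\|^2+\gamma(s+w^\top m)^2\big\}=1+\frac{\gamma s^2}{1+\gamma\|m\|^2}.\tag{9}
$$

In particular, for unit vectors $\omega,f\in\mathbb R^p$ and $\gamma'=\gamma\|f\|_\infty^2$,

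$$
M=\frac1{\sqrt2}\binom{\omega}{1}f^\top\quad\Longrightarrow\quad\min_wG_M(w)=\frac{2(1+\gamma')}{2+\gamma'},\tag{10}
$$

and the minimum is attained at $w=-\gamma'\omega/(2+\gamma')$.

Write $\Pi_E$ for the orthogonal projection onto a subspace $E\subsetneq\mathbb R^p$. Since $\sum_j\|\Pi_Ee_j\|^2=\dim E$, normalizing a suitable $\Pi_{E^\perp}e_j$ gives

$$
\text{a unit vector }f\perp E\text{ with }\|f\|_\infty^2\ge1-\dim E/p.\tag{11}
$$

### B.4 Proof of Theorem 3.1

**The bound for OLS.** In the coordinates $\tilde v=\Sigma^{1/2}v$, the predictors form the hyperplane $u^\top\tilde v=1$, where $u=\Sigma^{-1/2}e_{d+1}$. OLS corresponds to $u/\|u\|^2$. Let $z$ be its worst test shift, and put $A=I+\Sigma^{-1/2}Wzz^\top W^\top\Sigma^{-1/2}$. By (3), the spectrum of $A$ lies in $[1,1+\gamma]$. Moreover,

$$
\mathcal R_{\rm rob}(\beta_{\rm OLS})=\frac{u^\top Au}{\|u\|^4},\qquad
\mathcal R^\star\ge\min_{u^\top\tilde v=1}\tilde v^\top A\tilde v=\frac1{u^\top A^{-1}u}.
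$$

Kantorovich's inequality states that $(u^\top Au)(u^\top A^{-1}u)\le\kappa(\gamma)\|u\|^4$ for such $A$. Hence all three minimax ratios are at most $\kappa(\gamma)$.

**Part (c).** At the population level, every iterate of Algorithm 1 satisfies $\|v_t\|_\Sigma^2\le\mathcal R^\star$, even if the probes fail. By (3), its robust risk is at most $(1+\gamma)\mathcal R^\star$. Theorem 3.2 therefore gives an expected ratio of at most $1+\varepsilon+\delta\gamma$ with $O(\log\log d)$ experiments, for any fixed $\varepsilon$ and $\delta$.

**Deterministic procedures.** Answer every query by zero. Let $E$ be the span of the queries and $w$ the output. Take $f$ from (11), a unit vector $\omega\perp w$, and $M$ as in (10). This matrix is consistent with all the answers, and $G_M(w)\ge1+\gamma'/2$. The ratio is thus at least $\kappa(\gamma')$, where $\gamma(1-k/p)\le\gamma'\le\gamma$.

**Randomized procedures.** We treat the passive case and part (b) together. By Gram–Schmidt, and by adding queries if necessary, we may assume that the queries $q_1,\dots,q_k$ are orthonormal and that $1\le k<p$. Let $E$ be their span.

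*Step 1: the prior.* Fix $\tau\in(0,1/10)$. Draw independently a uniform index $J\in\{1,\dots,p\}$, a vector $g\sim N(0,I_p)$, and a Haar-distributed orthogonal matrix $O$. Put

$$
b=\frac{e_J}{\sqrt2}+\frac{\tau g}{\sqrt p}.
$$

The event $\mathcal G=\{\|g\|\le2\sqrt p\}$ has probability tending to one. On $\mathcal G$ we have $\|b\|<0.91$, and we define

$$
S=(I-bb^\top)^{1/2}\succeq0.4\,I,\qquad M_X=OS .
$$

Then $M^\top M=I$. Our prior is the law of $M$ given $\mathcal G$.

To bound the oracle cost, take $w=-c_\gamma Oe_J$ with $c_\gamma=\gamma/(2+\gamma)$. Then $b+M_X^\top w=b-c_\gamma Se_J$. If $g=0$, this vector equals $(1-c_\gamma)e_J/\sqrt2$. The matrix $S=I-bb^\top/(1+\sqrt{1-\|b\|^2})$ is Lipschitz in $b$ on $\{\|b\|\le0.91\}$, with a universal constant. Hence, on $\mathcal G$,

$$
\min_wG_M(w)\le\frac{2(1+\gamma)}{2+\gamma}+O_\gamma(\tau).\tag{12}
$$

*Step 2: each answer contains one informative number.* The answer to $q_i$ consists of $u_i=OSq_i$ and $y_i=b^\top q_i$. Condition on $J$, $g$, the seed and the first $i-1$ answers. By induction and Haar invariance, $O$ is uniform among the orthogonal matrices that map $Sq_l$ to $u_l$ for all $l<i$. Consequently, $u_i$ is uniform on

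$$
\{u:\ \|u\|^2=1-y_i^2,\quad u^\top u_l=-y_iy_l\text{ for }l<i\}.
$$

This set depends only on $y_i$ and the earlier answers. We may therefore generate $u_i$ from those quantities and independent randomness.

We use the same rule to define the interaction outside $\mathcal G$. There we set $u_i=0$ if the set is empty, and let the procedure continue with arbitrary orthonormal queries after an impossible answer. This allows us to work with the unconditioned Gaussian vector $g$.

*Step 3: the queries miss $e_J$.* Let $\mathcal J=\{j:\|\Pi_Ee_j\|>\tau\}$, so that $|\mathcal J|\le k/\tau^2$. We claim that $\mathbb P(J\in\mathcal J)\to0$. For a passive procedure, $E$ is independent of $J$, and the probability is at most $k/(\tau^2p)$.

For an active procedure, let $\mathcal T_i$ consist of the seed and the first $i$ answers. Let $\pi_i$ be the posterior of $J$ given $\mathcal T_i$, and let

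$$
I_i=I(J;\mathcal T_i)=\mathbb E\,\mathrm{KL}(\pi_i\,\|\,\mathrm{unif}).
$$

Given $J$ and $\mathcal T_{i-1}$, the variable $g^\top q_i$ is standard normal, because $q_i$ is orthogonal to the earlier queries. Thus

$$
y':=\sqrt p\,y_i/\tau=s_J+N(0,1),\qquad s=\frac{\sqrt p}{\sqrt2\,\tau}\,q_i,\qquad \frac1p\sum_js_j^2=\frac1{2\tau^2}.
$$

Fix $\mathcal T_{i-1}$, and bound the differential entropy of $y'$ by its cross-entropy with the Cauchy density. This gives

$$
\begin{aligned}
I(J;y')&\le\mathbb E\log\big(\pi(1+y'^2)\big)-\tfrac12\log(2\pi e)\\
&\le\mathbb E_{J\sim\pi_{i-1}}\log(2+s_J^2)\\
&\le\mathrm{KL}(\pi_{i-1}\,\|\,\mathrm{unif})+c_\tau,
\end{aligned}
$$

where $c_\tau=\log(2+1/(2\tau^2))$. The second line uses Jensen's inequality and $\pi^2<2\pi e$. The third uses $\mathbb E_PF\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^F$.

By Step 2, $u_i$ adds no information about $J$. Hence $I_i\le2I_{i-1}+c_\tau$, and $I_k\le2^kc_\tau$. Fano's inequality for lists gives

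$$
\mathbb P(J\in\mathcal J)\le\frac{2^kc_\tau+\log2}{\log(p\tau^2/k)},
$$

which tends to zero when $2^k=o(\log d)$.

*Step 4: the harmful shift cannot be corrected.* Condition on $(J,g,\mathcal T_k)$, and suppose that $\mathcal G$ holds and $J\notin\mathcal J$. The output $w$ is now fixed. The restriction of $O$ to $(SE)^\perp$ has a symmetric conditional law, so the conditional mean of $M_Xe_J$ is $m=O\Pi_{SE}Se_J$.

Every unit vector $q\in E$ satisfies $|q^\top e_J|\le\tau$ and $|q^\top b|\le3\tau$. Therefore

$$
\|m\|=\max_{q\in E,\ \|q\|=1}\frac{|q^\top e_J-b_J\,q^\top b|}{\|Sq\|}\le10\tau .
$$

Keep only the $J$th coordinate in $G_M$, and apply Jensen's inequality and (9). Since $b_J\ge1/\sqrt2-2\tau$, we obtain

$$
\mathbb E[G_M(w)\mid J,g,\mathcal T_k]\ge1+\frac{\gamma b_J^2}{1+\gamma\|m\|^2}\ge1+\frac\gamma2-O_\gamma(\tau).\tag{13}
$$

By (12), (13) and Step 3, the prior average of the ratio is at least $(1-o(1))(\kappa(\gamma)-O_\gamma(\tau))$. Let $d\to\infty$ and then $\tau\to0$. ∎

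### B.5 Proofs of Propositions 3.3 and 3.4

**Proposition 3.3.** Fix a unit vector $\omega$, and put $a=(\omega,1)/\sqrt2$ and $a'=(-\omega,1)/\sqrt2$. Let $M=ae_1^\top$. By (10), $\min G_M<2$.

All reference risks in $\theta_M$ are at least one, so the claim is immediate if $k+1\ge p$. Otherwise, apply (11) to the span of $e_1$ and the queries, and let $M'=M+a'f^\top$. Since $a\perp a'$ and $e_1\perp f$, we have $\|M'\|=1$. The matrix $M'$ gives the same answers as $M$.

For every $v=(w,1)$, we have $v^\top a+v^\top a'=\sqrt2$, so one of the two terms is at least $1/\sqrt2$. The first column of $M'$ is $a$, and its $j$th column is $f_ja'$ for $j\ne1$. Hence

$$
G_{M'}(w)\ge1+\frac\gamma2\|f\|_\infty^2\ge1+\frac\gamma2\Big(1-\frac{k+1}p\Big).
$$

Apply Lemma B.2 with $\lambda$ sufficiently small in terms of $\gamma$ and $\eta$. ∎

**Proposition 3.4.** Take $M$ as in (10) with $f=e_J$, where $J$ is uniform and $\omega$ is independently uniform on $\{\pm p^{-1/2}\}^p$. Reveal $J$ to the learner, and put $\Gamma=\sum_i(z_i^\top e_J)^2$.

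Condition on $J$ and the shifts. By (8), the signs $\sigma_l=\sqrt p\,\omega_l$ are observed through independent Gaussian channels, each with total signal-to-noise ratio at most $\Gamma/(2p)$. Pinsker's inequality and the capacity bound for the Gaussian channel give

$$
\mathbb E\big(\mathbb E[\sigma_l\mid\text{data}]\big)^2\le2I(\sigma_l;\text{data})\le\Gamma/(2p).
$$

Averaging over $J$ and the shifts, the posterior mean $m$ of $\omega/\sqrt2$ satisfies

$$
\mathbb E\|m\|^2\le\frac{\mathbb E\sum_i\|z_i\|^2}{4p^2}\to0 .
$$

By (9) and Jensen's inequality, $\mathbb E\,G_M(w)\ge1+\gamma/2-o(1)$. Divide by (10) and apply Lemma B.2. ∎

### B.6 Proof of Theorem 4.2

Let $\mathbb H=L^2(N(0,I_d))$, and let $L_z(u)=\exp(z^\top u-\|z\|^2/2)$ be the likelihood ratio of the shifted noise. Then $\langle L_z,L_{z'}\rangle=e^{z^\top z'}$. For $h\in\mathcal H$, define

$$
\psi_h(u)=\mathbb E\,\ell(h,\Phi(u,U))-\mathcal R(h;0).
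$$

Assumption 4.1 and a change of measure give

$$
\|\psi_h\|_{\mathbb H}\le1,\qquad\Delta_h(z):=\mathcal R(h;z)-\mathcal R(h;0)=\langle\psi_h,L_z\rangle.\tag{14}
$$

The experiment $z$ reveals $\Delta_h(z)$. We first show that few experiments suffice to evaluate one predictor under all test shifts.

**Lemma B.3.** *Fix $h\in\mathcal H$ and $\eta,\delta\in(0,1)$. With probability at least $1-\delta$, the function $\Delta_h$ can be estimated within $\eta$ uniformly on $\mathcal Z$ from $K(1+\log\mathcal N(\mathcal Z,\eta e^{-\gamma}/4))$ experiments. If $\|z\|_1^2\le\gamma$ on $\mathcal Z$, then $K\log\log d$ experiments suffice. Here $K$ depends only on $\gamma,\eta,\delta$.*

*Proof.* Write $\Delta=\Delta_h$. We have $L_z=\sum_\alpha z^\alpha\mathrm{He}_\alpha/\alpha!$, where the Hermite polynomials $\mathrm{He}_\alpha$ are orthogonal with squared norms $\alpha!$. Hence

$$
\Delta=\sum_{l\ge1}P_l,\qquad P_l(z)=\sum_{|\alpha|=l}c_\alpha z^\alpha,\qquad\sum_\alpha\alpha!\,c_\alpha^2\le1 .
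$$

By Cauchy–Schwarz, $|P_l(\zeta)|\le\|\zeta\|^l/\sqrt{l!}$ for $\zeta\in\mathbb C^d$. Choose $m\ge1$, depending only on $\gamma$ and $\eta$, such that $\sum_{l>m}\gamma^{l/2}/\sqrt{l!}\le\eta/8$.

The derivative of $L_z$ in a unit direction $u$ has squared norm $(1+(u^\top z)^2)e^{\|z\|^2}$. Thus $\Delta$ is $e^\gamma$-Lipschitz on the ball of radius $\sqrt\gamma$.

We will also use Gaussian hypercontractivity [26, Chapter 5]: a polynomial $P$ of degree at most $l$ in jointly Gaussian variables satisfies

$$
\mathbb E|P|^4\le9^l\,(\mathbb E|P|^2)^2.\tag{15}
$$

The complex-valued case follows by applying the real case to the real and imaginary parts.

*Step 1: evaluation at complex shifts.* Fix $\zeta\in\mathbb C^d$ and $l\ge1$. For $s>0$, run the $2l+1$ real experiments

$$
z_r=s\big(e^{\mathrm i\vartheta_r}\zeta+e^{-\mathrm i\vartheta_r}\bar\zeta\big),\qquad\vartheta_r=\frac{2\pi r}{2l+1},\quad r=0,\dots,2l .
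$$

As a function of the angle, $P_n(z_r)$ is a trigonometric polynomial of degree at most $n$. Its coefficient at frequency $n$ is $s^nP_n(\zeta)$. Discrete Fourier inversion therefore gives

$$
\Big|\frac{s^{-l}}{2l+1}\sum_{r}e^{-\mathrm il\vartheta_r}\Delta(z_r)-P_l(\zeta)\Big|\le s^{-l}\sum_{n>l}\frac{(2s\|\zeta\|)^n}{\sqrt{n!}}.
$$

The right side is known and tends to zero with $s$. So $2l+1$ experiments evaluate $P_l(\zeta)$ to any prescribed precision.

Twice as many experiments evaluate a directional derivative $a^\top\nabla P_l(\zeta)$ to any prescribed precision, through a difference quotient. The step size can be chosen without knowing the model, since $|c_\alpha|\le1$.

*Step 2: general test families.* Let $\zeta$ have independent standard complex Gaussian coordinates, so that $\mathbb E\,\zeta^\alpha\bar\zeta^{\alpha'}=\alpha!\,\mathbf 1\{\alpha=\alpha'\}$. Define

$$
F(z)=\operatorname{Re}\sum_{l=1}^mP_l(\zeta)\frac{(z^\top\bar\zeta)^l}{l!}.
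$$

Then $\mathbb EF(z)=\sum_{l\le m}P_l(z)$. For $\|z\|^2\le\gamma$, Hölder's inequality, (15) and Cauchy–Schwarz give

$$
(\mathbb EF(z)^2)^{1/2}\le\sum_{l\le m}3^l\big(\mathbb E|P_l(\zeta)|^2\big)^{1/2}\frac{\gamma^{l/2}}{\sqrt{l!}}\le e^{9\gamma/2}.
$$

By Step 1, one copy of the entire function $F$ can be computed within $\eta/4$ on $\mathcal Z$ from $m(m+2)$ experiments. Apply median-of-means with accuracy $\eta/4$ on a net of radius $\eta e^{-\gamma}/4$, and take a union bound. The errors from evaluation, sampling, truncation and the net sum to less than $\eta$. This proves the first claim.

*Step 3: families with bounded $\ell_1$-norm.* Choose $\varphi\in(0,1)$ with $\varphi\sum_{l=1}^m\gamma^{l/2}\le\eta/4$. Call $j$ *influential* if $\alpha_j\ge1$ for some $\alpha$ with $|\alpha|\le m$ and $|c_\alpha|\ge\varphi$. There are at most $m/\varphi^2$ influential indices.

Suppose that a set $I$ contains all of them, and let $z_I$ be $z$ with the other coordinates set to zero. Since $\sum_{|\alpha|=l}|z^\alpha|\le\|z\|_1^l$, every $z\in\mathcal Z$ satisfies

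$$
|\Delta(z)-\Delta(z_I)|\le\eta/4+2\cdot\eta/8=\eta/2 .
$$

It then suffices to apply the first claim, with accuracy $\eta/2$ and failure probability $\delta/2$, to the ball of radius $\sqrt\gamma$ in $\mathbb R^I$. This costs $O_{\gamma,\eta,\delta}(1+|I|)$ experiments.

It remains to find such a set $I$ of bounded size. Let $j$ be influential through a monomial of degree $l$. Draw $\zeta$ as in Step 2, and put $x=\nabla P_l(\zeta)$. Orthogonality of the monomials gives

$$
\mathbb E|x_j|^2=\sum_{|\alpha|=l}\alpha_j\,\alpha!\,c_\alpha^2\ge\varphi^2,\qquad\mathbb E\|x\|^2\le m .
$$

By the Paley–Zygmund inequality and (15), $\mathbb P(|x_j|^2\ge\varphi^2/2)\ge\frac149^{-(l-1)}\ge2\cdot9^{-m}$. By Markov's inequality, $\mathbb P(\|x\|^2>m9^m)\le9^{-m}$. With probability at least $9^{-m}$, the vector $x/(3^m\sqrt m)$ thus has norm at most one and $j$th coordinate of modulus at least $\varphi/(3^m\sqrt{2m})$.

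Run the search of Lemma B.1(b) on this vector, with this threshold and failure probability $1/2$. Step 1 supplies the queries at the required precision. The search lists $j$ with probability at least $9^{-m}/2$, and its bounds on cost and list size hold for every $\zeta$. Repeat it $\lceil2\cdot9^m\log(2m/(\varphi^2\delta))\rceil$ times for each $l\le m$, with fresh randomness, and let $I$ be the union of the lists.

The size of $I$ is bounded in terms of $\gamma,\eta,\delta$. It contains all influential indices with probability at least $1-\delta/2$. The total cost is $O_{\gamma,\eta,\delta}(\log\log d)$. ∎

**The upper bound in Theorem 4.2.** We may assume $\varepsilon,\delta<1$. Put $\eta=\varepsilon/8$ and $T=\lceil4e^\gamma/\eta^2\rceil$. Let $\mathcal C$ be the closed convex hull of $\{L_z:z\in\mathcal Z\}$ in $\mathbb H$. This set is known to the learner and lies in the ball of radius $e^{\gamma/2}$.

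For $q\in\mathcal C$, write $\mathcal R(h;q)=\mathcal R(h;0)+\langle\psi_h,q\rangle$. Every $\mu$ satisfies $\mathbb E_{h\sim\mu}\mathcal R(h;q)\le\mathcal R_{\rm rob}(\mu)$, so $\inf_h\mathcal R(h;q)\le\mathcal R^\star$.

Start from any $q_1\in\mathcal C$. In round $t=1,\dots,T$, do the following.

1. Choose $z_1,\dots,z_T\in\mathcal Z$ with $\|q_t-T^{-1}\sum_iL_{z_i}\|_{\mathbb H}\le\eta$, and run these experiments. Such points exist: $q_t$ is within $\eta/2$ of a finite convex combination, and sampling $T$ terms from that combination has mean square error at most $e^\gamma/T\le\eta^2/4$.

2. Let $h_t$ minimize the pooled risk of these environments to within $\eta$. By (14),
$$
\mathcal R(h_t;q_t)\le\mathcal R^\star+3\eta.\tag{16}
$$

3. Apply Lemma B.3 to $h_t$ with failure probability $\delta/T$, obtaining $\hat\Delta_t$. Choose $\hat\psi_t$ in the unit ball of $\mathbb H$ with $|\langle\hat\psi_t,L_z\rangle-\hat\Delta_t(z)|\le\eta$ on $\mathcal Z$, or put $\hat\psi_t=0$ if there is none. When the estimate is accurate, $\psi_{h_t}$ is a feasible choice, and therefore
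$$
|\langle\hat\psi_t-\psi_{h_t},q\rangle|\le2\eta\quad\text{for all }q\in\mathcal C.\tag{17}
$$

4. Let $q_{t+1}$ be the projection of $q_t+2e^{\gamma/2}T^{-1/2}\hat\psi_t$ onto $\mathcal C$.

Projected gradient ascent on a convex set of diameter at most $D$, with gradients of norm at most one and step size $D/\sqrt T$, has regret at most $D\sqrt T$ [24]. Hence, for every $z\in\mathcal Z$,

$$
\frac1T\sum_t\langle\hat\psi_t,L_z-q_t\rangle\le\frac{2e^{\gamma/2}}{\sqrt T}\le\eta .
$$

With probability at least $1-\delta$, (17) holds in all rounds. Together with (16), it gives

$$
\frac1T\sum_t\mathcal R(h_t;z)\le\frac1T\sum_t\mathcal R(h_t;q_t)+5\eta\le\mathcal R^\star+\varepsilon .
$$

Let $\hat\mu$ be uniform on $h_1,\dots,h_T$. The procedure uses $T^2$ experiments and $T$ applications of Lemma B.3, which proves both bounds.

**The converse.** The models of Lemma B.2 have the form (5). Take $\mathcal H=\{\beta:\|\beta\|\le\lambda\}$ and $\ell(\beta,V)=(Y-\beta^\top X)^2/3$. The reference residual is centred Gaussian with variance at most two, so Assumption 4.1 holds. All robust risks on $\mathcal H$ are at most $1+\gamma$. By convexity, a mixture can be replaced by its mean.

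The oracle comparators in (10) and (12) have $\|w\|<1$, so they belong to $\mathcal H$. Also,

$$
1+\frac\gamma2-\frac{2(1+\gamma)}{2+\gamma}=\frac{\gamma^2}{2(2+\gamma)}.
$$

Fix $\tau$ and $\lambda$ sufficiently small in terms of $\gamma$. Suppose that, along some sequence of dimensions, $2^k=o(\log d)$, or that $k=o(d)$ and the procedure is passive or deterministic. For large $d$, Appendix B.4 then gives a model in which the expected excess robust risk is at least $\gamma^2/(12(2+\gamma))$. The claimed guarantee bounds this expectation by $\varepsilon+\delta(1+\gamma)$, which is a contradiction for small $\varepsilon$ and $\delta$. ∎
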